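# Limits of Near-Optimal Non-Uniform Sampling in Kalman Filtering with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the non-uniform sampling problem, one sensor observes a discrete, LTI system. We choose $p$ of $N$ times offline to minimize the mean square error (MSE) of the Kalman filter, either at the last time or summed over the horizon. Hartman and Baras give a greedy guarantee of $1-1/e$ for the reduction in MSE. They assume nonnegative system matrices, isotropic noise, and a restriction on the noise levels. We show how far this result can be improved when the number of states is fixed, the matrices are given in binary, and the horizon is given in unary. Under their assumptions there is a fully polynomial-time approximation scheme, but exact optimization is NP-hard with six states and two outputs. If only the restriction on the noise levels is removed, the problem becomes inapproximable with nine states and two outputs: it is NP-hard to tell whether some schedule removes almost all of the error or every schedule leaves almost all of it. Both hardness results use unstable systems. Finally, with a general initial covariance and no process noise, minimizing the final MSE is NP-hard for a two-state harmonic oscillator with a scalar sensor.

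## I. INTRODUCTION

A battery-powered sensor can often afford only a few readings, so their times must be planned. The monitored process may have a handful of states, while the planning horizon is long. We ask whether such a small model makes planning easy. Our setting is that of Hartman and Baras [1]:

- The dynamics are linear and time-invariant, with Gaussian noise.
- There is one sensor, with the same output matrix at all times.
- At most $p$ readings are taken, at times fixed in advance.

In addition, we hold the number of states fixed.

Section II defines the problem and the assumptions of [1]. Section III A gives two tools, and Section III B proves the main lower bound. Section III C gives an approximation scheme. Sections III D and III E treat exact optimization. Section IV works through an example, and Section V concludes. The lemmas are proved in the Appendix.

**Problem:** The analysis in [1] uses supermodularity to conclude that greedy sampling achieves a fraction $1-1/e$ of the best reduction in MSE. Relaxing its assumptions is left as future work. How much can the fraction be raised, and does any guarantee survive without the restriction on the noise levels?

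**Sampling for Kalman Filter:** When the numbers of states and outputs are fixed, the plant is described by a constant number of rationals. All $N$ candidate measurements are generated by powers of one matrix. A reduction therefore cannot assign a sensor or a state to each element of a combinatorial instance. This is the main obstacle to a lower bound.

**Literature Review:** The Kalman filter MSE is not supermodular in general [2]. Greedy bounds that depend on the system parameters appear in [3], [4]. The sampling problem is described as NP-hard in [1], with a reference to general submodular maximization but no reduction.

For the selection of *sensors*, Zhang et al. [5] prove NP-hardness, and Ye et al. [6] rule out every constant approximation factor unless P = NP. The survey [7] reviews these results. Their reductions use growing numbers of states and sensors.

In fixed dimension, the results we know are positive. Brown, Laddha and Singh [8] give a randomized polynomial-time approximation scheme for static design problems, including the trace of the inverse information matrix, with no conditioning assumption. For dynamic problems, Vitus et al. [9] and Atanasov et al. [10] prune nearly redundant covariance matrices and bound the additive loss. Our algorithm combines their idea with standard trimming of dynamic programs [11]. Our oscillator result is related to the recovery of binary vectors from few Fourier coefficients [12].

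**Contribution:** We prove the following.

1. With nonnegative matrices, isotropic noise, nine states and two outputs, it is NP-hard to approximate the MSE or its reduction within $2^{L^{1-\gamma}}$. Here $L$ is the input length and $\gamma\in(0,1)$ is any constant (Theorem 1). Thus, unless P = NP, the noise restriction of [1] cannot simply be dropped, and the scheme of [8] has no analogue for general Kalman filtering.
2. Under all the assumptions of [1] and with a fixed number of states, $1-1/e$ can be raised to $1-\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$ (Theorem 2). Unless P = NP, it cannot be raised to $1$, even with six states and two outputs (Theorem 3).
3. With general covariances, exact minimization of the final MSE takes polynomial time for one state and is NP-hard for two (Theorem 4).

We know of no earlier hardness result for the sampling problem with a fixed number of states. Our proofs do not use the supermodularity theorem of [1].

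## II. PROBLEM FORMULATION

### A. Dynamics and Measurement Model

Let $N\ge2$ and
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k=0,\dots,N-1,$$
where $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The vectors $x_0,w_k,v_k$ are independent, centered and Gaussian. Their covariances are $\Sigma_0$, $W$ and $\sigma^2I$, with $\sigma>0$. A prime denotes transpose. Superscripts on $x$ and $y$ denote coordinates.

### B. Non-Recursive Formulation and Assumptions

Stack $x_0,w_0,\dots,w_{N-2}$ into a vector $r$ with covariance $\Omega$. Write the stacked vector $(Cx_0,\dots,Cx_{N-1})$ as $\Phi r$. The signal-to-noise ratio over the horizon is
$$\rho=\lambda_{\max}(\Phi\Omega\Phi')/\sigma^2 .$$
Let $t$ be the largest squared norm of a row of $\Phi/\sigma$. The assumptions of [1] are:

- **(A1)** $A$ and $C$ have nonnegative entries.
- **(A2)** $\Sigma_0=W=\omega I$ with $\omega>0$.
- **(A3)** $1<\omega\le\frac12\big(1+\sqrt{1+4/t}\big)$ and $\sigma^2\ge\frac{\omega}{\omega-1}\lambda_{\max}(\Phi'\Phi)$.

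**Lemma 1.** *Assume (A2). Then (A3) implies $\rho\le\sqrt{mN}$. If $\omega=2$ and $\rho\le1$, then (A3) holds.*

*Proof:* See the Appendix.

### C. Sensor Sampling Model

A schedule is a set $S\subseteq\{0,\dots,N-1\}$, and $y_S$ denotes its readings. Let $P_k(S)$ be the covariance of $x_k$ given the readings in $S$ up to and including time $k$. Put $e_k(S)=\operatorname{tr}P_k(S)$. The two objectives of [1] are
$$J_{\rm fix}(S)=e_{N-1}(S),\qquad J_{\rm tot}(S)=\sum_{k=1}^{N-1}e_k(S).$$
A statement about $J$ applies to each of them. The reduction in error is $G(S)=J(\emptyset)-J(S)$.

### D. Optimization Formulation

Given $p\ge1$, the problem is
$$\text{minimize } J(S)\quad\text{subject to } |S|\le p. \tag{1}$$
Write $J^*$ for its value and $G^*=J(\emptyset)-J^*$.

The matrices and $\sigma^2$ are rational and written in binary. The horizon $N$ is written in unary, so hardness cannot come from an exponentially long horizon. Let $L$ be the total input length. Each $P_k(S)$ is a Schur complement of a rational matrix of polynomial bit length. Hence $J(S)$ can be computed exactly in polynomial time.

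## III. MAIN RESULT

### A. Two Tools

The first tool is a hard subset sum problem whose weights are generated by a system of fixed size. Write $u(I)=\sum_{j\in I}u_j$.

**Lemma 2.** *Let $u_0$ and $T$ be positive integers in binary, and let $q$ and $Q$ be positive integers in unary, with $Q$ even. Put $u_1=1$ and $u_{j+2}=10u_j$. It is NP-hard to distinguish the following cases.*

- *Yes: some $I\subseteq\{0,\dots,Q-1\}$ with $|I|=q$ has $u(I)=T$.*
- *No: no $I\subseteq\{0,\dots,Q-1\}$, of any size, has $u(I)=T$.*

*Proof:* See the Appendix.

The second tool makes both objectives measure the error in a chosen function of the initial state.

**Lemma 3.** *Given a system, a rational $d\times n$ matrix $H$ and a rational $\kappa\in(0,1)$, one can in polynomial time append $d$ unobserved states and find an integer $\Gamma$ such that the new system satisfies*
$$\big|\Gamma^{-2N}J(S)-\operatorname{tr}\operatorname{Cov}(Hx_0\mid y_S)\big|\le\kappa\quad\text{for all }S.$$
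*The value of $\rho$ is unchanged. If $H$ is nonnegative, then (A1) is preserved. So is (A2) with $\omega=1$.*

*Proof:* See the Appendix.

In Sections III B and III D we take $\Sigma_0=W=I$. The notation $x^i\leftarrow h(x)$ means $x^i_{k+1}=h(x_k)+w^i_k$. The symbol $O(\cdot)$ hides factors that depend only on the instance of Lemma 2 and are at most $2^{\mathrm{poly}}$ in its size. For random variables it refers to the standard deviation.

### B. No Approximation Without the Noise Restriction

**Theorem 1.** *Fix $\gamma\in(0,1)$ and put $B=2^{L^{1-\gamma}}$. For systems with $n=9$ and $m=2$ that satisfy (A1) and (A2), it is NP-hard to distinguish*
$$J^*\le\frac{1}{4B}\,J(\emptyset)\qquad\text{from}\qquad J^*\ge\Big(1-\frac1{4B}\Big)J(\emptyset).$$
*Hence, unless P = NP, no polynomial-time algorithm for these systems guarantees $J(S)\le BJ^*$, and none guarantees $G(S)\ge G^*/B$.*

*Proof:* We hide a variable $\theta$ behind two disturbances. The first can be cancelled only by sampling in every pair of times $\{2j,2j+1\}$. This uses the whole budget. The second is then cancelled only if the choices within the pairs solve the subset sum problem.

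*The system.* Take an instance of Lemma 2, and set $N=2Q$ and $p=Q$. Let $\mu=T/(1+10+\dots+10^{Q/2-1})$. Define two positive sequences by
$$f^1_0=u_0+1,\quad f^1_1=\mu,\qquad f^2_0=1,\quad f^2_1=\mu+1,\qquad f^i_{j+2}=10f^i_j .$$
Then $\sum_{j<Q}(-1)^jf_j^2=-T$ and $(-1)^j(f^1_j-f^2_j)=u_j$. For $I\subseteq\{0,\dots,Q-1\}$, let $i(j)=1$ if $j\in I$ and $i(j)=2$ otherwise. It follows that
$$\sum_{j<Q}(-1)^jf_j^{i(j)}=u(I)-T. \tag{2}$$

For a large integer $\beta$, define
$$h_i(x)=\beta^{2Q-3}x^1+x^3+\beta f^i_0\,x^4+\frac{f_1^i}{10\beta}\,x^6,\qquad i=1,2.$$
The eight states evolve by
$$\begin{aligned}
&x^1\leftarrow0, && x^2\leftarrow\beta^{2Q-1}x^1, && x^3\leftarrow x^2, && x^8\leftarrow\beta h_2(x),\\
&x^4\leftarrow x^7, && x^5\leftarrow10\beta^4x^4, && x^6\leftarrow x^5, && x^7\leftarrow x^6 .
\end{aligned}$$
The sensor has $Cx=(h_1(x),\,x^8/\beta)$ and $\sigma=1/\beta$. Assumptions (A1) and (A2) hold. Put $\theta=x_0^3$ and $\xi=x_0^4$.

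*The observations.* The dynamics map the coordinate groups $\{1,3,4,6\}$ and $\{2,5,7,8\}$ into each other. The first output reads only the first group, and the second output reads only the second. So the outputs split into two independent families. The family $\{y^1_{2j+1},y^2_{2j}\}$ is independent of $\theta$ and the other family jointly, and we discard it. Normalize the rest by
$$s_j^1=\beta^{-2j}y^1_{2j},\qquad s_j^2=\beta^{-2j}y^2_{2j+1}.$$

Let $Z_{-1}=\theta$ and $Z_j=\beta^{2Q-3-2j}x^1_{2j}$ for $0\le j<Q$. These variables and $\xi$ are independent, and
$$\operatorname{Var}Z_j\ge\beta^2\quad(0\le j\le Q-2),\qquad \operatorname{Var}Z_{Q-1}=\beta^{-2}. \tag{3}$$
We have $x^3_0=Z_{-1}$, and $\beta^{-2j}x^3_{2j}=Z_{j-1}+O(\beta^{-2})$ for $j\ge1$. Following the cycle $4\to5\to6\to7\to4$ gives
$$\begin{aligned}
x^4_{4l}&=(10\beta^4)^l\xi+O(\beta^{4l-4}), & x^6_{4l}&=O(\beta^{4l}),\\
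x^6_{4l+2}&=(10\beta^4)^{l+1}\xi+O(\beta^{4l}), & x^4_{4l+2}&=O(\beta^{4l}),
\end{aligned}$$
where no remainder involves $\xi$. Substituting into $h_i$ yields
$$s_j^i=Z_j+Z_{j-1}+\beta f_j^i\,\xi+O(1/\beta). \tag{4}$$
The remainders in (4) are combinations of the other noise variables. They are independent of $\xi$ and of all the $Z_j$.

*Schedules that solve the instance.* Let
$$S_I=\{2j:j\in I\}\cup\{2j+1:j\notin I\}.$$
This schedule has $Q$ times and observes $s_j^{i(j)}$ for every $j$. By (2)–(4),
$$\sum_{j<Q}(-1)^js_j^{i(j)}=\theta+\beta\,(u(I)-T)\,\xi+O(1/\beta).$$
Therefore
$$u(I)=T\quad\Longrightarrow\quad\operatorname{Var}(\theta\mid y_{S_I})=O(\beta^{-2}). \tag{5}$$

*All other schedules.* Let $|S|\le Q$, and suppose $S$ is not of the form $S_I$ with $u(I)=T$. Consider
$$\chi=\theta+a\,\xi+\sum_{j=0}^{Q-1}\frac{d_jZ_j}{\operatorname{Var}Z_j},$$
and put $d_{-1}=1$. The variable $\chi$ is independent of the discarded outputs, and by (4),
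$$\operatorname{Cov}(\chi,s_j^i)=d_j+d_{j-1}+\beta f_j^i\,a. \tag{6}$$
We choose the coefficients so that (6) vanishes for every observed $s^i_j$.

*case 1:* $S$ misses a pair $\{2j_0,2j_0+1\}$. Take $a=0$, $d_j=(-1)^{j+1}$ for $j<j_0$, and $d_j=0$ for $j\ge j_0$.

*case 2:* $S$ meets every pair. Then $S=S_I$ for some $I$, and $\Delta=u(I)-T$ is a nonzero integer. Take $a=-1/(\beta\Delta)$ and define $d_j$ by $d_j+d_{j-1}=f_j^{i(j)}/\Delta$. By (2), the alternating sum of these equations is $1+(-1)^{Q-1}d_{Q-1}=1$.

In both cases $d_{Q-1}=0$, $a=O(1/\beta)$, and every $d_j$ is $O(1)$. By (3), $\operatorname{Var}\chi=1+O(\beta^{-2})$. Since $\chi$ is independent of $y_S$, its covariance with $\theta-E[\theta\mid y_S]$ equals $1$. The Cauchy–Schwarz inequality gives
$$\operatorname{Var}(\theta\mid y_S)\ge1/\operatorname{Var}\chi=1-O(\beta^{-2}). \tag{7}$$

*Parameters.* Let $\kappa=2^{-b-4}$ for an integer $b\ge1$. Choose $\beta$ so that the $O(\beta^{-2})$ terms in (5) and (7) are at most $\kappa$. Apply Lemma 3 with $Hx_0=\theta$, which adds a ninth state. Then $\Gamma^{-2N}J(\emptyset)$ is within $\kappa$ of $1$. Also, $\Gamma^{-2N}J^*$ is at most $2\kappa$ in the Yes case and at least $1-2\kappa$ in the No case. So $J^*/J(\emptyset)$ is at most $2^{-b-2}$ or at least $1-2^{-b-2}$, respectively.

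We have $\log\beta\le b+\mathrm{poly}$. By the choice of $\Gamma$ in the proof of Lemma 3, $L\le b\Lambda$, where $\Lambda$ is polynomial in the size of the subset sum instance. Take $b=\lceil\Lambda^{1/\gamma}\rceil$. The reduction is then polynomial, and $L^{1-\gamma}\le b^{1-\gamma^2}\le b$. This proves the gap.

An algorithm with either of the stated guarantees would separate the two cases once its output is evaluated. ∎

*Note:* The proof also applies to scheduling one of two scalar sensors at each step. Keep only the states $1,3,4,6$, with $x^1\leftarrow0$, $x^3\leftarrow\beta^{2Q-1}x^1$, $x^4\leftarrow x^6$ and $x^6\leftarrow10\beta^4x^4$. Use the sensors $h_1,h_2$ over $Q$ steps. Equation (4) is unchanged, so the same gap is NP-hard for that problem with five states.

### C. Approximation Scheme

**Theorem 2.** *Fix $n$. Given any instance of (1) and a rational $\varepsilon\in(0,1]$, Algorithm 1 returns a feasible $S$ with*
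$$J(S)\le(1+\varepsilon)J^*\qquad\text{and}\qquad G(S)\ge(1-\varepsilon)G^* .$$
*Its running time is polynomial in $L$, $1+\rho$ and $1/\varepsilon$. Under (A2) and (A3), it is polynomial in $L$ and $1/\varepsilon$.*

The value $G^*$ may be exponentially smaller than $J^*$. We therefore round covariances relative to the largest possible reduction. Define
$$\Pi_k=P_k(\emptyset),\qquad D_k=\Pi_k-P_k(S_{\rm all}),\qquad S_{\rm all}=\{0,\dots,N-1\}.$$

**Lemma 4.** *(i) Let $S,\tilde S\subseteq\{0,\dots,k\}$ satisfy $P_k(\tilde S)\preceq P_k(S)+\delta D_k$, where $\delta>0$. Then for every $R\subseteq\{k+1,\dots,N-1\}$ and $j>k$,*
$$e_j(\tilde S\cup R)-e_j(S\cup R)\le\delta\min\{\rho\,e_j(S\cup R),\ 2(1+\rho)\operatorname{tr}D_j\}.$$
*(ii) $G(S_{\rm all})\le N(1+\rho)G^*$.*

*Proof:* See the Appendix.

Symmetric Gaussian elimination, followed by scaling with powers of two, gives an invertible rational $V_k$ such that $V_kD_kV_k'$ is diagonal with entries in $\{0\}\cup[1,4)$. The *cell* of $S$ at time $k$ is obtained by rounding each entry of
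$$X_k(S)=V_k(\Pi_k-P_k(S))V_k'$$
down to a multiple of $\delta/n$. The *past cost* of $S$ is the sum of the terms of $J(S)$ with time index at most $k$.

> **Algorithm 1:** Approximation scheme for Problem (1)
>
> 1. Set $\bar\rho=\operatorname{tr}(\Phi\Omega\Phi')/\sigma^2$, $\delta=\varepsilon/(2N^2(1+\bar\rho)^2)$ and $\mathcal S=\{\emptyset\}$.
> 2. For $k=0,\dots,N-1$:
>    - Add $S\cup\{k\}$ to $\mathcal S$ for every $S\in\mathcal S$ with $|S|<p$.
>    - Among schedules with the same size and the same cell at time $k$, keep one of least past cost.
> 3. Return a member of $\mathcal S$ that minimizes $J$.

*Proof of Theorem 2:* We have $0\preceq X_k(S)\preceq V_kD_kV_k'$, so the entries of $X_k(S)$ lie in $[-4,4]$. At most $N+1$ sizes and $(8n/\delta+2)^{n(n+1)/2}$ cells occur. Since $\rho\le\bar\rho\le mN\rho$, the running time is as claimed. The last assertion follows from Lemma 1.

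Suppose $S$ and $\tilde S$ share a cell. Then $X_k(S)-X_k(\tilde S)$ has spectral norm at most $\delta$. It vanishes in the rows and columns where $V_kD_kV_k'$ does. Hence $P_k(\tilde S)\preceq P_k(S)+\delta D_k$.

Start from an optimal schedule. For $k=0,1,\dots$ in turn, replace its part up to time $k$ by the representative that the algorithm keeps. By induction, that part is a candidate at step $k$. The replacement preserves the size and does not increase the past cost. By Lemma 4, it increases $J$ by at most
$$\delta\min\{\rho J,\ 2N(1+\rho)^2G^*\}.$$
After $N$ replacements we reach a member $S$ of the final list. It satisfies
$$J(S)\le(1+\delta\rho)^NJ^*\le(1+\varepsilon)J^*$$
and $J(S)\le J^*+\varepsilon G^*$. ∎

### D. Exact Optimization Under All Three Assumptions

**Theorem 3.** *Problem (1) is NP-hard for systems with $n=6$ and $m=2$ that satisfy (A1), (A2) and (A3).*

*Proof:* We build a weak sensor for which every sampling time is equally useful to leading order. The next term encodes the subset sum problem.

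Take an instance of Lemma 2, and set $N=Q$, $p=q$ and $\sigma=1$. For a large integer $\beta$, use the five states
$$x^1\leftarrow\beta^{-1}x^1,\quad x^2\leftarrow x^3,\quad x^3\leftarrow10\beta^2x^2,\quad x^4\leftarrow\beta^{-2}x^4,\quad x^5\leftarrow x^5+(1-\beta^{-2})x^4 .$$
Put $\xi=x_0^2$ and $\nu_k=u_0x^2_k+x_k^3/(10\beta)$. The cycle on states 2 and 3 gives
$$\begin{aligned}
x^2_{2l}&=(10\beta^2)^l\xi+O(\beta^{2l-2}), & x^3_{2l}&=O(\beta^{2l}),\\
x^3_{2l+1}&=(10\beta^2)^{l+1}\xi+O(\beta^{2l}), & x^2_{2l+1}&=O(\beta^{2l}).
\end{aligned}$$
Thus
$$\beta^{-k}\nu_k=u_k\xi+O(1/\beta), \tag{8}$$
with a remainder independent of $\xi$.

For a small rational $\eta>0$, define the outputs and the target by
$$y_k^1=\eta^6x_k^1+\eta\,\nu_k+v_k^1,\qquad y_k^2=\eta^4x_k^5+(\eta^4-\eta^8/2)\,x_k^4+v_k^2,$$
$$\theta=x_0^1+x_0^4+\eta^7T\xi .$$
All coefficients are nonnegative. The responses of $x^4_k$ and $x^5_k$ to $x^4_0$ are $\beta^{-2k}$ and $1-\beta^{-2k}$. Hence
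$$\operatorname{Cov}(\theta,y_k^1)=\eta^6\beta^{-k}+\eta^8T\beta^ku_k,\qquad \operatorname{Cov}(\theta,y_k^2)=\eta^4-\tfrac12\eta^8\beta^{-2k}.$$

The two output sequences are independent, so the variance reductions they produce add. Each reduction has the form $g'(I+M)^{-1}g$. Here $g$ lists the covariances above for $k\in S$, and $M$ is the covariance of the noiseless readings. We use
$$I-M\preceq(I+M)^{-1}\preceq I-M+M^2 .$$
Let $O_\beta$ also hide factors $\beta^{O(Q)}$.

For the first output, $M=\eta^2\operatorname{Cov}(\nu_S)+O(\eta^{12})$. Its reduction is
$$\eta^{12}\sum_{k\in S}\beta^{-2k}+2\eta^{14}Tu(S)-\eta^{14}\operatorname{Var}\Big(\sum_{k\in S}\beta^{-k}\nu_k\Big)+O_\beta(\eta^{16}).$$
For the second output, $M=O(\eta^8)$. Its reduction is
$$\eta^8|S|-\eta^{12}\sum_{k\in S}\beta^{-2k}+O(\eta^{16}).$$
The terms of order $\eta^{12}$ cancel. By (8), the variance in the first expression is $u(S)^2+O(\beta^{-2})$. Therefore
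$$\operatorname{Var}\theta-\operatorname{Var}(\theta\mid y_S)=\eta^8|S|+\eta^{14}\Big[T^2-(u(S)-T)^2+O(\beta^{-2})+O_\beta(\eta^2)\Big]. \tag{9}$$

Also $\rho=O_\beta(\eta^2)$. Choose $\beta$ and then $\eta$, both of polynomial bit length, so that $\rho\le1$ and the two remainders in the bracket total at most $1/4$ in absolute value. The maximum of (9) over $|S|\le q$ is then

- at least $\eta^8q+\eta^{14}(T^2-1/4)$ in the Yes case;
- at most $\eta^8q+\eta^{14}(T^2-3/4)$ in the No case.

Lemma 3, with $Hx_0=\theta$ and $\kappa=\eta^{14}/8$, transfers this separation to $J$ using a sixth state. Finally, multiply $\Sigma_0$, $W$ and $\sigma^2$ by $2$. This doubles $J$ and preserves $\rho$, so (A3) holds by Lemma 1. ∎

### E. Exact Optimization for a Harmonic Oscillator

With general covariances, we can find the exact dimension at which the fixed-time problem becomes hard. For $S\subseteq\{0,\dots,N-1\}$, let $z(S)=\sum_{k\in S}e^{2\pi\mathrm ik/N}$.

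**Lemma 5.** *Given $N$ in unary, a set $S_0\subseteq\{0,\dots,N-1\}$ and $p\le N$, it is NP-hard to decide whether some $S$ with $|S|=p$ has $z(S)=z(S_0)$.*

*Proof:* See the Appendix.

**Theorem 4.** *Minimizing $J_{\rm fix}$ takes polynomial time if $n=1$. It is NP-hard if $n=2$, even when $A$ is a rotation, $C=(1\ \ 0)$, $W=0$ and $\rho\le1$. Minimizing $J_{\rm tot}$ is NP-hard for $n=4$, $m=1$ and $\rho\le1$.*

*Proof:* If $n=1$, each Kalman step is a nondecreasing function of the current variance. It suffices to keep, for each time and each number of samples, a schedule of least variance.

For $n=2$, take an instance of Lemma 5 and set $\sigma=1$. Let $A$ be the rotation for which $CA^k=(\cos(\pi k/N),\ \sin(\pi k/N))$. Define
$$\Psi(z)=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{pmatrix},\qquad \Sigma_0^{-1}=\tfrac12\big(3NI-\Psi(z(S_0))\big).$$
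The eigenvalues of $\Psi(z)$ are $\pm|z|$. Hence $\Sigma_0\preceq I/N$, which gives $\rho\le1$.

Since $(CA^k)'CA^k=\frac12\big(I+\Psi(e^{2\pi\mathrm ik/N})\big)$, the inverse covariance of $x_0$ given $y_S$ is
$$\tfrac12\big((3N+|S|)I+\Psi(z(S)-z(S_0))\big).$$
As $A$ is orthogonal and $W=0$,
$$J_{\rm fix}(S)=\operatorname{tr}\operatorname{Cov}(x_0\mid y_S)=\frac{4(3N+|S|)}{(3N+|S|)^2-|z(S)-z(S_0)|^2}. \tag{10}$$
In a Yes instance, $J^*=4/(3N+p)$.

A nonzero difference $z(S)-z(S_0)$ is an algebraic integer with at most $N$ conjugates, each of modulus at most $N$. Their product is a nonzero integer, so $|z(S)-z(S_0)|\ge N^{-N}$. In a No instance, every feasible $S$ either satisfies this bound or has $|S|<p$. In both cases (10) gives
$$J_{\rm fix}(S)\ge\frac4{3N+p}+\frac{N^{-2N-3}}{16}.$$

To obtain rational data, approximate the rotation angle and $z(S_0)$ within $N^{-3N}$. Use a rational tangent of the half angle, and keep the modulus of the second approximation at most $N$. The inverse covariance changes by $O(N^{2-3N})$, with an absolute constant, and remains at least $I$. So the gap survives.

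The claim about $J_{\rm tot}$ follows from (10) and Lemma 3 with $H=I$. ∎

## IV. EXAMPLE

We illustrate the construction of Theorem 1 on a case that can be checked by hand. Let $u=(3,1,30,10)$ and $T=13$, so that $N=8$ and $p=4$. Then
$$f^1=\big(4,\tfrac{13}{11},40,\tfrac{130}{11}\big),\qquad f^2=\big(1,\tfrac{24}{11},10,\tfrac{240}{11}\big).$$
The only solution is $I=\{0,3\}$, whose schedule is $\{0,3,5,6\}$. The sum in (2) is
$$4-\tfrac{24}{11}+10-\tfrac{130}{11}=0.$$
Let $\beta\to\infty$, with $\Gamma$ sufficiently large for each $\beta$. By (5), $J(S)/J(\emptyset)$ tends to $0$ for this schedule. By (7), it tends to $1$ for each of the other 69 schedules of four samples.

The greedy algorithm misses the good schedule at its first step. Only the readings at times $0$ and $1$ are correlated with $\theta$. They reduce its variance by
$$\frac1{1+\beta^{10}+16\beta^2+O(\beta^{-2})}\qquad\text{and}\qquad\frac1{1+\beta^{10}+\beta^2+O(\beta^{-2})},$$
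respectively. Greedy therefore selects time $1$, and its share of the optimal reduction tends to zero.

## V. CONCLUSIONS

For a fixed number of states, the assumptions of [1] allow every approximation ratio below one, while exact optimization is NP-hard with six states. Nonnegativity and isotropic noise alone do not allow even an exponentially weak guarantee with nine states, unless P = NP. In particular, the polynomial dependence on $1+\rho$ in Theorem 2 cannot be made polylogarithmic unless P = NP.

The systems in Theorems 1 and 3 are unstable, and their entries have polynomially many bits. We do not claim that nine or six states is the minimum. Theorem 1 also relies on the exact budget, since one extra sample reveals $\xi$. We leave open whether it holds for stable systems, for scalar sensors, or when the algorithm may exceed the budget.

## APPENDIX

### PROOF OF LEMMA 1

Under (A2), $\rho=\omega\lambda_{\max}(\Phi'\Phi)/\sigma^2$. For $\omega>1$, (A3) is therefore equivalent to
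$$\omega(\omega-1)t\le1\quad\text{and}\quad\rho\le\omega-1 .$$
The largest eigenvalue of a positive semidefinite matrix lies between its largest diagonal entry and its trace. So $\omega t\le\rho\le mN\omega t$.

If (A3) holds, then $\rho^2\le(\omega-1)mN\omega t\le mN$. If $\omega=2$ and $\rho\le1$, then $2t\le\rho\le1$, which gives both conditions. ∎

### PROOF OF LEMMA 2

It is NP-complete to decide whether a 3-uniform hypergraph has a 2-coloring with no monochromatic triple [13]. Replace the hypergraph by two disjoint copies of itself. If it is colorable, it now has a coloring with equal color classes. Number its vertices $1,\dots,V$ and its triples $1,\dots,E$, where $E\ge1$.

We use a Sidon set in the style of [14]. Put $s_v=v+2Vv^2$ and $s=s_V$. The sum $s_v+s_w$ determines $v+w$ and $v^2+w^2$, and hence $\{v,w\}$. So all nonzero differences $s_v-s_w$ are distinct. Define
$$X(z)=\sum_vz^{s_v},\qquad c(z)=1+\sum_{e=1}^E\sum_{v\in e}z^{3se-s_v},\qquad Y(z)=c(z)X(z)-\sum_{e=1}^Ez^{3se}.$$

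In the product $cX$, the constant term of $c$ contributes exponents in $[1,s]$. Triple $e$ contributes exponents in $(3se-s,\,3se+s)$. These ranges are disjoint. By the Sidon property, $cX$ has coefficient $3$ at each exponent $3se$, and $0$ or $1$ elsewhere.

Set
$$u_0=c(10),\qquad T=Y(10),\qquad Q=2(3sE+s),\qquad q=(2+3E)V/2-E.$$
Splitting a set $I$ into even and odd indices identifies it with a pair of polynomials $a,b$, with coefficients in $\{0,1\}$ and degrees below $Q/2$. Under this identification,
$$u(I)=c(10)a(10)+b(10),\qquad |I|=a(1)+b(1).$$

Suppose there is a proper coloring with equal classes. Let $a$ be the sum of $z^{s_v}$ over one class, and put
$$b=Y-ca=c\,(X-a)-\sum_ez^{3se}.$$
The coefficient of $c(X-a)$ is $1$ or $2$ at each $3se$, and $0$ or $1$ elsewhere. So $b$ has coefficients in $\{0,1\}$. The corresponding $I$ has $u(I)=T$ and $|I|=q$.

Conversely, suppose $c(10)a(10)+b(10)=T$. Since $T<c(10)X(10)$, we have $\deg a\le s$. Modulo $10^{s+1}$, the equation reads $a(10)+b(10)\equiv X(10)$. This addition has no carries, so $a\le X$ coefficientwise.

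All coefficients of $ca+b$ are then at most $4$. Uniqueness of decimal expansions gives $ca+b=Y$. At the exponent $3se$, this says
$$\sum_{v\in e}a_{s_v}+b_{3se}=2.$$
So every triple has one or two vertices with $a_{s_v}=1$, and the hypergraph is colorable. ∎

### PROOF OF LEMMA 3

Append $\tau_k\in\mathbb R^d$ with
$$\tau_{k+1}=\Gamma\tau_k+\Gamma^2Hx_k+\tilde w_k,$$
where $\tau_0$ and the $\tilde w_k$ are new independent standard Gaussian vectors. The outputs do not change. The assertions about $\rho$, (A1) and (A2) are immediate.

Write $\|U\|=(E|U|^2)^{1/2}$. Let $K$ be the least integer that bounds $\sqrt d$, $\|x_k\|$ and $\|Hx_k\|$ for all $k<N$. For $k\ge1$, the difference $\tau_k-\Gamma^{k+1}Hx_0$ is a sum of $2k$ terms, each of norm at most $K\Gamma^k$. Hence
$$\|\Gamma^{-N}\tau_{N-1}-Hx_0\|\le2NK/\Gamma,\qquad\|\tau_k\|\le2NK\Gamma^{k+1}.$$

The map $U\mapsto\|U-E[U\mid y_S]\|$ is a seminorm bounded by $\|U\|$. So the mean square errors of $\Gamma^{-N}\tau_{N-1}$ and $Hx_0$ differ by at most $6N^2K^2/\Gamma$. The original states and the earlier $\tau_k$ contribute at most $5N^3K^2/\Gamma^2$ to $\Gamma^{-2N}J$.

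Take $\Gamma=\lceil11N^3K^2/\kappa\rceil$. The logarithm of $K$ is at most a constant times $N$ times the length of the given data, so the construction is polynomial. ∎

### PROOF OF LEMMA 4

(i) Write $r=\Omega^{1/2}\bar r$ with $\bar r$ standard Gaussian. Given any set of readings, the covariance of $\bar r$ is at least $I/(1+\rho)$. Hence $\Pi_k\preceq(1+\rho)P_k(S_{\rm all})$, and
$$D_k\preceq\rho P_k(S_{\rm all})\preceq\rho P_k(S). \tag{11}$$

Stack the readings in $R$ up to time $j$ into a vector $Y$. Then $x_j=A^{j-k}x_k+g$ and $Y=\mathcal Ox_k+\tilde g$, where $(g,\tilde g)$ is independent of $x_k$ and of the readings up to time $k$. Let $\hat x=E[x_k\mid y_S]$. The optimal estimate of $x_j$ under $S\cup R$ has the form
$$A^{j-k}\hat x+K(Y-\mathcal O\hat x).$$
With $F=A^{j-k}-K\mathcal O$, its error is
$$e_j(S\cup R)=\operatorname{tr}(FP_k(S)F')+E|g-K\tilde g|^2 .$$
Using the same $K$ under $\tilde S\cup R$ gives
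$$e_j(\tilde S\cup R)-e_j(S\cup R)\le\delta\operatorname{tr}(FD_kF').$$
The first bound now follows from (11). The second uses three facts.

- $A^{j-k}D_k(A^{j-k})'\preceq D_j$, because the left side is the reduction at time $j$ due to $y_0,\dots,y_k$.
- $\mathcal OD_k\mathcal O'\preceq\mathcal O\Pi_k\mathcal O'\preceq\rho\sigma^2I$, by the definition of $\rho$.
- $\sigma^2\|K\|_F^2\le\operatorname{tr}D_j$. Indeed, the optimal estimate has second moment at most $\operatorname{tr}D_j$, and it contains $K$ times the measurement noise in $Y$ as an independent summand.

By the triangle inequality, $\|FD_k^{1/2}\|_F\le(1+\sqrt\rho)(\operatorname{tr}D_j)^{1/2}$. Squaring gives the second bound.

(ii) The covariance of any set of readings lies between $\sigma^2I$ and $(1+\rho)\sigma^2I$. Therefore
$$\operatorname{tr}D_j\le\sigma^{-2}\sum_{k\le j}\|\operatorname{Cov}(x_j,y_k)\|_F^2\le(1+\rho)\sum_{k\le j}\big(e_j(\emptyset)-e_j(\{k\})\big).$$
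Sum over the times $j$ that occur in $J$, and use $G(\{k\})\le G^*$. ∎

### PROOF OF LEMMA 5

We reduce from the NP-complete problem of deciding whether a graph with $V$ vertices and $E$ edges has an independent set of size $\alpha\le V$ [15]. Put $D=V+2E+2$. By Bertrand's postulate, there are primes of polynomial magnitude with
$$N_1>D,\qquad N_2>DN_1,\qquad N_3>D(N_1+N_2).$$
Let $N=N_1N_2N_3$ and $\zeta_a=e^{2\pi\mathrm i/N_a}$. Identify the $N$th root of unity $\zeta_1^i\zeta_2^j\zeta_3^l$ with the point $(i,j,l)$ of an $N_1\times N_2\times N_3$ grid, with coordinates starting at $0$. The roots on any axis-parallel line sum to zero.

*Box relations.* We use a form of the classical description of vanishing sums of roots of unity [16]. Suppose an integer array $F$ satisfies $\sum F(i,j,l)\zeta_1^i\zeta_2^j\zeta_3^l=0$. Then its alternating sum over the corners of any box $\{i_0,i_1\}\times\{j_0,j_1\}\times\{l_0,l_1\}$ is zero.

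To see this, substitute $\zeta_1^{i_0}=-\sum_{i\ne i_0}\zeta_1^i$, and likewise for $\zeta_2^{j_0}$ and $\zeta_3^{l_0}$. The remaining $(N_1-1)(N_2-1)(N_3-1)$ products span the $N$th cyclotomic field. Their number equals its degree, so they form a basis. Up to sign, the alternating sum is the coefficient of $\zeta_1^{i_1}\zeta_2^{j_1}\zeta_3^{l_1}$.

*Construction.* Replace each edge by its two opposite arcs. Number the vertices, and separately the arcs, starting from $2$. Let $\mathcal L$ contain

- the line $(v,v,*)$ for each vertex $v$;
- the lines $(*,u,a)$ and $(v,*,a)$ for each arc $a=(u,v)$.

The only intersections are between consecutive members of the paths
$$(u,u,*),\quad(*,u,a),\quad(v,*,a),\quad(v,v,*).$$
This realizes by lines the double subdivision used by Poljak [17].

Let $S_0$ consist of the points that have odd coordinate sum and lie on no line of $\mathcal L$. Set
$$p=|S_0|+EN_1+EN_2+\alpha N_3 .$$
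Then $p\le N/2+N_1N_3\le N$.

*From an independent set to a solution.* Take the $\alpha$ vertex lines of the independent set. For each edge, choose an endpoint outside the set. For each of the edge's two arcs, take the arc line that meets the line of this endpoint. The chosen lines are pairwise disjoint, and there are $E$, $E$ and $\alpha$ of them in the three directions. Adding them to $S_0$ gives a solution.

*From a solution to an independent set.* Let $S$ be a solution and put $F=\mathbf 1_S-\mathbf 1_{S_0}$.

Take a point on no line of $\mathcal L$. Pair each of its coordinates with the element of $\{0,1\}$ of opposite parity. The resulting box avoids $\mathcal L$. Indeed, the fixed coordinates of a line are at least $2$, so a line through any corner would also contain the original point.

On this box, $F\ge0$ at the even corners and $F\le0$ at the odd corners. The box relation forces all eight values to vanish. Hence $F=0$ outside the lines of $\mathcal L$.

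The box relation with corner $(0,0,0)$ now gives
$$F(i,j,l)=F(0,j,l)+F(i,0,l)+F(i,j,0).$$
So $F$ is a linear combination of the indicators of the lines in $\mathcal L$. The coefficient of a line is the value of $F$ where its free coordinate is $0$. On these lines $F=\mathbf 1_S$. Therefore the coefficients are $0$ or $1$, and the lines with coefficient $1$ are pairwise disjoint.

Since $|S|=p$, the separation of the primes forces the numbers of these lines in the three directions to be $E$, $E$ and $\alpha$. Each of the $2E$ arcs supplies at most one line, so each supplies exactly one. This is impossible if the lines of both its endpoints are chosen. The $\alpha$ chosen vertices are therefore independent. ∎

## REFERENCES

[1] D. Hartman and J. S. Baras. "Near-optimal solution to the non-uniform sampling problem in Kalman filtering." IEEE Conference on Decision and Control, 2019.

[2] S. T. Jawaid and S. L. Smith. "Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems." Automatica 61 (2015).

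[3] L. F. O. Chamon, G. J. Pappas and A. Ribeiro. "Approximate supermodularity of Kalman filter sensor selection." arXiv:1912.03799.

[4] A. Kohara, K. Okano, K. Hirata and Y. Nakamura. "Sensor placement minimizing the state estimation mean square error: Performance guarantees of greedy solutions." arXiv:2004.04355.

[5] H. Zhang, R. Ayoub and S. Sundaram. "Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms." Automatica 78 (2017).

[6] L. Ye, N. Woodford, S. Roy and S. Sundaram. "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering." arXiv:2003.11951.

[7] L. Ballotta, G. Joseph, et al. "Sparsity in control problems: Recent trends and open challenges." arXiv:2610.09787.

[8] A. Brown, A. Laddha and M. Singh. "Maximizing the minimum eigenvalue in constant dimension." arXiv:2401.14317.

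[9] M. P. Vitus, W. Zhang, A. Abate, J. Hu and C. J. Tomlin. "On efficient sensor scheduling for linear dynamical systems." Automatica 48 (2012).

[10] N. Atanasov, J. Le Ny, K. Daniilidis and G. J. Pappas. "Information acquisition with sensing robots: Algorithms and error bounds." arXiv:1309.5390.

[11] G. J. Woeginger. "When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?" INFORMS Journal on Computing 12 (2000).

[12] H. W. Levinson and V. A. Markel. "Binary discrete Fourier transform and its inversion." arXiv:2011.10130.

[13] L. Lovász. "Coverings and colorings of hypergraphs." Fourth Southeastern Conference on Combinatorics, Graph Theory and Computing, 1973.

[14] P. Erdős and P. Turán. "On a problem of Sidon in additive number theory, and on some related problems." Journal of the London Mathematical Society 16 (1941).

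[15] M. R. Garey and D. S. Johnson. Computers and Intractability. Freeman, 1979.

[16] N. G. de Bruijn. "On the factorization of cyclic groups." Indagationes Mathematicae 15 (1953).

[17] S. Poljak. "A note on stable sets and colorings of graphs." Commentationes Mathematicae Universitatis Carolinae 15 (1974).
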